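# The Optimal Trade-off Between Equilibrium Accuracy and Constraint Generalization in Two-Dataset Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent constraints can be imposed through a game in which one player fits a model on a training set and the other sets multipliers on a validation set. For $m$ constraints and $n$ validation examples, Cotter et al. (2018) bound the constraint generalization error by $\tilde O(\sqrt{m/n})$. We determine, up to logarithmic factors, how far any solver of this game can improve that bound at each level of accuracy. The bound is tight for accurate solutions, and the best possible sum of equilibrium error and generalization error is $\min\{m^{1/4}n^{-1/2},n^{-1/3}\}$. A simple stochastic classifier attains the whole trade-off. For sufficiently large $n$, so does a deterministic classifier, even though finding one is a Brouwer fixed-point problem.

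## 1 Introduction

A classifier often has to meet requirements that can only be checked on data, such as limits on the false positive rates of several groups. Enforcing them on held-out examples protects them from an overfitted model. Should we then enforce them as accurately as we can?

In general we should not. Beyond a certain accuracy, every algorithm can be forced to overfit the held-out examples, and further optimization increases the worst-case violation at test time.

The problem under study is

$$\min_{\theta\in\Theta}\ \mathbb E_{x\sim\mathcal D}[\ell_0(x;\theta)]\qquad\text{s.t.}\qquad \mathbb E_{x\sim\mathcal D}[\ell_i(x;\theta)]\le0\quad\text{for all } i\in[m].$$

Cotter et al. (2018) let a $\theta$-player use a training set and a multiplier player use $n$ independent validation examples. Under a margin condition, the test violation is $O(\epsilon+G)$. Here $\epsilon$ is the accuracy to which the game is solved, and $G$ is the gap between validation and population constraint values. A covering argument gives $G=\tilde O(\sqrt{m/n})$, however complex the model.

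Our main finding is that $\epsilon$ and $G$ cannot be reduced independently. Up to logarithms, and the $n^{-1/2}$ sampling error that even a fixed model has, the smallest achievable worst-case $G$ is

$$\Gamma(\epsilon):=\min\left\{1,\ \sqrt{\frac mn},\ \frac{\sqrt m}{n\epsilon},\ \frac1{n\epsilon^2}\right\}.$$

The two errors balance at

$$\epsilon^*:=\min\{m^{1/4}n^{-1/2},\ n^{-1/3}\}.$$

Section 3 gives definitions, and Section 4 states the lower bound. Section 5 gives two matching algorithms. The first is simple and returns a stochastic classifier. The second returns one multiplier vector and one model, and rests on a new method for selecting a fixed point from noisy data.

## 2 Related Work

The proxy-Lagrangian game is due to Cotter, Jiang and Sridharan (2018), and the use of a second dataset for fairness constraints to Woodworth et al. (2017). Our baseline is Cotter et al. (2018), who combined the two ideas. Later guarantees for constrained learning, such as those of Chamon and Ribeiro (2020), depend on the model class. We know of no published lower bound for the two-dataset game.

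The closest lower bounds come from adaptive data analysis. There, $k$ adaptive queries can be answered with error about $k^{1/4}/\sqrt n$ (Bassily et al., 2016). Wang et al. (2016) prove a matching bound in a Gaussian model. Nissim et al. (2018) and Lyu and Talwar (2024) prove lower bounds for mechanisms that are accurate on both the sample and the population.

We use the fingerprinting method (Bun et al., 2014) in the exponential-family form of Kamath et al. (2022) and Lyu and Talwar (2024). Encoding queries in equilibria appears in Kearns et al. (2014). The additional difficulty here is that the losses are fixed in advance and the constraints are strictly feasible inequalities, so a solver might hope to ignore the data and over-satisfy them.

Our first algorithm limits overfitting by subsampling, as does Blanc (2023). Bounds that charge for each adaptive query do not give our second result, because finding a fixed point can take exponentially many queries (Hirsch et al., 1989). For zeros of monotone operators in $d$ dimensions, Areces et al. (2026) obtain the rate $\sqrt{d/n}$, in a different norm and without continuity assumptions.

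Our selection rule draws on three older ideas: graph orientation in learning (Haussler et al., 1994), entropy compression (Moser, 2009), and lazily updated hypotheses (Hardt and Rothblum, 2010).

## 3 Background & Definitions

All losses take values in $[-1,1]$, and each constraint has a proxy $\tilde\ell_i\ge\ell_i$. Multipliers $\lambda=(\lambda_0,\dots,\lambda_m)$ lie in the probability simplex $\Lambda$. The $\theta$-player minimizes

$$\hat{\mathcal L}(\theta,\lambda):=\text{the training average of }\ \lambda_0\ell_0(x;\theta)+\sum_{i=1}^m\lambda_i\tilde\ell_i(x;\theta).$$

Write $g_i(\theta)$ and $\hat g_i(\theta)$ for the population and validation means of $\ell_i(x;\theta)$. The $\lambda$-player maximizes $\sum_{i\ge1}\lambda_i\hat g_i(\theta)$.

**Definition 1.** Let $\mathbb E_t$ denote the average over $t\in[T]$. A sequence $(\theta^t,\lambda^t)_{t\le T}$ is an *$\epsilon$-equilibrium* if

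$$\mathbb E_t\Big[\hat{\mathcal L}(\theta^t,\lambda^t)-\inf_\theta\hat{\mathcal L}(\theta,\lambda^t)\Big]\le\epsilon,\tag{B}$$

$$\mathbb E_t\big[\lambda^t_0\,\hat g_i(\theta^t)\big]\le\epsilon\quad\text{for all }i\in[m],\tag{F}$$

$$\mathbb E_t\Big[\sum_{i\ge1}\lambda_i^t\,\hat g_i(\theta^t)\Big]\ge-\epsilon.\tag{S}$$

These conditions express best response, feasibility and complementary slackness. Average swap regret at most $\epsilon$ implies (F), by moving weight from coordinate $0$ to $i$. It also implies (S), by moving all weight to coordinate $0$.

Algorithms 1 and 2 of Cotter et al. (2018) combine approximate best responses with low swap regret, so they return such equilibria. The proof of their Theorem 3 uses swap regret only to obtain (F) and (S). Its optimality and feasibility conclusions therefore hold for every $\epsilon$-equilibrium.

**Definition 2.** A *procedure* receives the losses, the function $\hat{\mathcal L}$ and the validation set. It may be randomized and computationally unbounded, but it sees the training set only through $\hat{\mathcal L}$. It is *$\epsilon$-accurate* if, for every $\mathcal D$, it returns an $\epsilon$-equilibrium with probability at least $49/50$.

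### 3.1 Generalization

The output classifier $\bar\theta$ equals $\theta^t$ with probability proportional to $\lambda_0^t$ (uniformly, if these all vanish). We measure the generalization error and the test violation:

$$G:=\max_{t,i}|g_i(\theta^t)-\hat g_i(\theta^t)|,\qquad V:=\max_i\big(\mathbb E_{\bar\theta}\,g_i(\bar\theta)\big)_+.$$

Every $\epsilon$-equilibrium has $V\le\epsilon/\mathbb E_t[\lambda^t_0]+G$. Throughout, $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithms.

## 4 Lower Bound

The hard instance satisfies the assumptions of both main theorems of Cotter et al. (2018), and its training generalization error is zero.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $m\ge4$, $n\ge3$, $h:=\ln\min\{m,n\}$ and $\sqrt{h/n}\le\epsilon\le10^{-6}$. There is a problem with $m$ constraints and compact convex $\Theta$ in which:*

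- *the objective and proxies are $1$-strongly convex and do not depend on $x$;*
- *some model satisfies every proxy constraint with margin $1/4$;*
- *the constraint losses are $O(m)$-Lipschitz.*

*For every $\epsilon$-accurate procedure on this problem, some distribution gives*

$$\mathbb E[G]\ge c\,\Gamma(\epsilon)\qquad\text{and}\qquad\mathbb E[V]\ge c\,\Gamma(\epsilon)-258\,\epsilon .$$

*Proof.* In Appendix A.1.

A procedure with $\epsilon<\sqrt{h/n}$ is also $\sqrt{h/n}$-accurate, so the bound on $G$ extends to smaller $\epsilon$ at the loss of a factor $h$. In particular, for $m\le n$, the $\sqrt{m/n}$ bound is tight up to logarithms for every solver run to accuracy $n^{-1/2}$. Applying the theorem at $\epsilon^*$ shows that $\epsilon+\mathbb E[G]=\Omega(\epsilon^*)$ for every choice of $\epsilon$.

When $\epsilon\ll\epsilon^*$, the second inequality shows that the overfitting produces actual test violations. This is the cost of reaching equilibrium on the whole validation set. The theorem makes no claim about methods that give up that goal, such as directly enforcing the proxies.

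| Result | Generalization error | Best $\epsilon+G$ | Assuming |
|---|---|---|---|
| Cotter et al. (2018) | $\sqrt{m/n}$ | $\sqrt{m/n}$ | an oracle |
| Theorem 1 (lower bound) | $\Gamma(\epsilon)$ | $\epsilon^*$ | any $\epsilon$-accurate procedure |
| Theorem 2 (stochastic) | $\Gamma(\epsilon)+n^{-1/2}$ | $\epsilon^*$ | an oracle |
| Theorem 3 (deterministic) | $\Gamma(\epsilon)+n^{-1/2}$ | $\epsilon^*$ | strong convexity, Lipschitz constraints, large $n$ |

*Table 1: Comparison of bounds, omitting constants and logarithms.*

## 5 Algorithms

### 5.1 Sampling-based Algorithm

Accuracy $\epsilon$ can be reached after inspecting only about $\epsilon^{-2}$ validation examples, and the remaining examples cannot be overfitted.

Let $\mathcal C$ be a $1$-norm covering of $\Lambda$ with radius $\epsilon/4$ and size at most $(20/\epsilon)^m$ (Cotter et al., 2018, Lemma 1). Assume a deterministic oracle that minimizes $\hat{\mathcal L}(\cdot,\tilde\lambda)$ to within $\epsilon/2$ for each $\tilde\lambda\in\mathcal C$. Convexity is not needed.

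> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Set $\lambda_i^t\propto\exp\big(\frac\epsilon2\sum_{s<t}r_i^s\big)$ for $i=0,\dots,m$.
> 2. Let $\theta^t$ be the oracle's answer at the point of $\mathcal C$ nearest to $\lambda^t$.
> 3. Draw $x^t$ uniformly, with replacement, from the validation set.
> 4. Set $r_i^t=\lambda_0^t\ell_i(x^t;\theta^t)$ for $i\ge1$, and $r_0^t=-\sum_{i\ge1}\lambda_i^t\ell_i(x^t;\theta^t)$.

**Theorem 2.** *Let $0<\epsilon\le1$, $T=\lceil8\epsilon^{-2}\ln(50(m+1))\rceil$ and $k=\min\{T,n\}$. Algorithm 1 is $\epsilon$-accurate, and*

$$\mathbb E[G]\le\frac{\min\{2k,\sqrt{2k\ln(2m|\mathcal C|)}\}}{n}+\sqrt{\frac{2\ln(2mT)}n}=\tilde O\big(\Gamma(\epsilon)+n^{-1/2}\big).$$

*Proof.* In Appendix A.2.

### 5.2 Selection-based Algorithm

The two-dataset method was motivated by hyperparameter tuning, in which one chooses a single $\lambda$ and deploys its best response $\theta_\lambda$. Algorithm 1 does not provide this, since its guarantees hold only on average over iterates. A single equilibrium is a fixed point of a possibly non-monotone map, and searching for it may involve all $e^{\tilde\Theta(m)}$ points of a covering. Even so, the union bound over that covering can be beaten.

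The idea is to choose carefully among approximate fixed points. An overfitted solution is one whose constraint estimates have moved unusually far. We show that solutions can be assigned to datasets so that, from any starting point, few directions of movement lead to a solution that depends on the direction moved. A change of measure then shows that overfitting is unlikely.

> **Algorithm 2** (specified fully in Appendix A.4).
> 1. Triangulate $\Lambda$, and estimate the constraints at the vertices.
> 2. Adjust the estimates with the selection rule of Lemma 2.
> 3. Return an exact equilibrium $\lambda$ for the adjusted estimates, together with $\theta_\lambda$.

**Theorem 3.** *Suppose that $\Theta$ is compact and convex, the objective and proxies are continuous and $\mu$-strongly convex, and the constraint losses are $L$-Lipschitz. Put $Q:=\max\{50m,2L^2/\mu\}$. There is a universal $C$ such that, for $n\ge Q^{Cm}$ and $0<\epsilon\le1$, Algorithm 2 has the following properties.*

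***Equilibrium:*** *With probability at least $49/50$, the single pair $(\theta_\lambda,\lambda)$ has swap regret at most $\epsilon$. In particular, the algorithm is $\epsilon$-accurate.*

***Generalization:***

$$\mathbb E[G]\le C\ln Q\cdot\big(\Gamma(\epsilon)+n^{-1/2}\big).$$

*Proof.* In Appendices A.3 and A.4.

The instances of Theorem 1 have $Q=O(m^2)$, whatever the value of $n$. On problems with $Q$ of this size, the optimal coefficient of $n^{-1/2}$ in $\epsilon+\mathbb E[G]$ is therefore between $\Omega(m^{1/4})$ and $O(m^{1/4}\sqrt{\ln m})$ as $n\to\infty$. This holds for deterministic and stochastic classifiers, with or without the full swap-regret requirement.

Theorem 3 is a statistical result. Algorithm 2 is computationally inefficient, and its threshold on $n$ is exponential in $m$. We do not determine the trade-off below that threshold for deterministic classifiers or for full swap regret.

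## A Proofs

Unmarked norms are Euclidean.

### A.1 Lower Bound

**Construction:** Let $A=10^6$. Let $D\ge1$ be the largest power of two with $D\le\min\{m/2-1,(A\epsilon)^{-2}\}$, and set

$$\tau=A\epsilon\sqrt D\le1,\qquad R=\sqrt{AD}.$$

Then $D\le\min\{m,n\}$ and $\tau/R^2\le\epsilon$. Let $H$ be a $D\times D$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=D\cdot\mathrm{Id}$.

Examples lie in $\{\pm e_1,\dots,\pm e_D\}$. A model is $\theta=(s,u/R)$, where $s\in[0,1]$ and

$$u\in U:=\{(Ha/D,\ b):a\in[-1,1]^D,\ b\in[-1,1]\}.$$

The vector $a$ is a linear function of $u$. Also $\|u\|_\infty\le1$ and $\|u\|^2\le2$. Define

$$F(x,u)=\tfrac12\big[(Hx,\langle a,x\rangle)-\tau u\big]\in[-1,1]^{D+1},\qquad\psi(s)=(s-\tfrac1{16})_+ .$$

The objective is $\ell_0=\frac12\|\theta\|^2$. For each $i\in[D+1]$ there are two constraints:

$$\ell_i^\pm=\pm\tfrac1{16}F_i(x,u)-\psi(s),\qquad \tilde\ell_i^\pm=\tfrac12\|\theta\|^2-s+\tfrac14\mp\tfrac18u_i .$$

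Repeat a constraint to bring the total to $m$, and add together the multipliers of its copies in what follows.

All losses lie in $[-1,1]$, and $\ell_i^\pm\le\frac18-s\le\tilde\ell_i^\pm$. Every proxy equals $-1/4$ at $\theta=(1,0)$. The constraints have Lipschitz constant $O(R\sqrt D)=O(m)$.

For $\omega\in[-\tau/4,\tau/4]^D$, let $\mathcal D_\omega(x)\propto e^{\langle\omega,x\rangle}$. Its mean $p_\omega$ has coordinates $\sinh\omega_j/\sum_l\cosh\omega_l$, so $\|p_\omega\|_\infty\le\tau/(2D)$. Let $\bar x$ be the validation mean. Each coordinate of $x$ has variance at most $2/D$. Since $n\epsilon^2\ge h$, Bernstein's inequality gives

$$\Pr\big[\|\bar x\|_\infty>\tau/D\big]\le2D\exp(-A^2n\epsilon^2/20)\le0.01.$$

Let $\mathcal E$ be the event that $\|\bar x\|_\infty\le\tau/D$ and the output is an $\epsilon$-equilibrium. It has probability at least $0.97$, and its definition does not involve $\omega$.

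**Equilibria estimate the sample mean:** Work on $\mathcal E$, and drop the superscript $t$. Put $\sigma=1-\lambda_0$ and $y_i=\lambda_i^+-\lambda_i^-$. Up to a term independent of $\theta$,

$$\hat{\mathcal L}(\theta,\lambda)=\tfrac12(s-\sigma)^2+\frac{\|u\|^2}{2R^2}-\tfrac18\langle y,u\rangle .$$

The suboptimality of $\theta$ is thus $\frac12(s-\sigma)^2+\Delta$, where $\Delta\ge0$ and

$$\Delta\ge\tfrac18\langle y,u'-u\rangle-R^{-2}\qquad\text{for all }u'\in U.$$

Condition (B) gives $\mathbb E_t(s-\sigma)^2\le2\epsilon$ and $\mathbb E_t\Delta\le\epsilon$.

On $\mathcal E$, the point $u'=(H\bar x,\langle a,\bar x\rangle)/\tau$ belongs to $U$, and $F(\bar x,u)=\frac\tau2(u'-u)$. Since $F$ is affine in $x$,

$$\sum_{i\ge1}\lambda_i\hat g_i(\theta)=\tfrac1{16}\langle y,F(\bar x,u)\rangle-\sigma\psi(s)\le\frac{\Delta+\epsilon}4-\sigma\psi(s).$$

Condition (S) now gives $\mathbb E_t[\sigma\psi(s)]\le3\epsilon/2$.

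We also have $\psi(s)\le32\sigma\psi(s)+8(s-\sigma)^2$. This is immediate if $\sigma\ge1/32$ or $\psi(s)=0$. Otherwise it follows from $(s-\sigma)^2\ge(\psi(s)+1/32)^2\ge\psi(s)/8$. Consequently,

$$\mathbb E_t\psi(s)\le64\epsilon,\qquad\mathbb E_t\sigma\le\tfrac1{16}+64\epsilon+\sqrt{2\epsilon}\le\tfrac12,\qquad\mathbb E_{\bar\theta}\psi(s)\le128\epsilon .$$

Let $\bar u$ and $\bar a$ be the means of $u$ and $a$ under $\bar\theta$. Since $F$ is affine in $u$, condition (F) for both signs yields

$$\tfrac1{16}\|F(\bar x,\bar u)\|_\infty\le130\epsilon.\tag1$$

Because $\|v\|\le\|Hv\|_\infty$ for every $v$, the first $D$ coordinates of (1) imply

$$\|\bar a-D\bar x/\tau\|\le4160\,\epsilon D/\tau=4160\sqrt D/A.\tag2$$

Set $Z=\langle\bar a,\bar x-p_\omega\rangle$. Under $\bar\theta$, the population value of the constraint $\ell_{D+1}^-$ exceeds its validation value by $Z/32$. By (1), that validation value is at least $-130\epsilon-128\epsilon$. Hence

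$$G\ge Z/32,\qquad V\ge Z/32-258\epsilon.\tag3$$

Off $\mathcal E$, define $\bar a=0$. Then $Z=0$ there, so (3) always holds.

**Estimating the mean forces overfitting:** Let $\phi(\omega)=\mathbb E_\omega[\bar a]$ and $\phi_0(\omega)=Dp_\omega/\tau$. The gradient of the sample's log-likelihood is $n(\bar x-p_\omega)$, and the Jacobian of $p_\omega$ is the covariance of $x$. Therefore

$$\operatorname{div}\phi=n\,\mathbb E_\omega[Z],\qquad\operatorname{div}\phi_0=\frac D\tau\big(1-\|p_\omega\|^2\big)\ge\frac{3D}{4\tau}.$$

Combine (2) with $\mathbb E\|\bar x-p_\omega\|\le n^{-1/2}\le\epsilon$ and $\|\phi_0\|\le\sqrt D/2$ to get

$$\|\phi(\omega)-\phi_0(\omega)\|\le\Big(\frac{4161}A+\frac{0.03}2\Big)\sqrt D\le\frac{\sqrt D}{16\pi}.$$

Draw $\omega$ from the density $\varrho(\omega)=\prod_j(4/\tau)\cos^2(2\pi\omega_j/\tau)$. It vanishes on the boundary of the cube, and $\mathbb E\|\nabla\ln\varrho\|^2=16\pi^2D/\tau^2$. Integration by parts and Cauchy–Schwarz give

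$$|\mathbb E\operatorname{div}(\phi-\phi_0)|=|\mathbb E\langle\phi-\phi_0,\nabla\ln\varrho\rangle|\le\frac D{4\tau}.$$

Some $\omega$ therefore has

$$\mathbb E_\omega[Z]\ge\frac D{2n\tau}=\frac{\sqrt D}{2An\epsilon}.$$

Since $D\ge\frac12\min\{m/4,(A\epsilon)^{-2}\}$, this is $\Omega(\Gamma(\epsilon))$. Taking expectations in (3) proves Theorem 1. ∎

### A.2 Algorithm 1

**Equilibrium:** Rounding $\lambda^t$ changes $\hat{\mathcal L}$ by at most $\epsilon/4$ at every $\theta$. Each $\theta^t$ is thus an $\epsilon$-best response, which gives (B).

We have $r^t\in[-1,1]^{m+1}$ and $\langle\lambda^t,r^t\rangle=0$. By Hoeffding's lemma, $\sum_i\exp(\frac\epsilon2\sum_{s\le t}r_i^s)$ grows by a factor of at most $e^{\epsilon^2/8}$ per round. Hence

$$\max_i\mathbb E_t[r_i^t]\le\frac{2\ln(m+1)}{\epsilon T}+\frac\epsilon4\le\frac\epsilon2 .$$

Given the data and the past, $r_i^t$ has mean $\lambda_0^t\hat g_i(\theta^t)$ for $i\ge1$, and $r_0^t$ has mean $-\sum_{i\ge1}\lambda_i^t\hat g_i(\theta^t)$. By the Azuma–Hoeffding inequality, (F) and (S) hold except with probability $(m+1)e^{-T\epsilon^2/8}\le1/50$.

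**Generalization:** Condition on the training set and the sampled indices, which are independent of the validation examples. Let $J$ be the set of sampled indices, so $|J|\le k$. We use the standard fact that $N$ centered sums, each of $j$ independent $[-1,1]$-valued terms, have expected maximum absolute value at most $\sqrt{2j\ln(2N)}$.

Split $n(\hat g_i(\theta^t)-g_i(\theta^t))$ into sums over $J$ and its complement. The first sum has absolute value at most $2k$. It also ranges over at most $m|\mathcal C|$ fixed functions, which gives the bound $\sqrt{2k\ln(2m|\mathcal C|)}$.

The examples in $J$ determine all iterates. Conditioned on them, the second sum ranges over at most $mT$ fixed functions, which gives $\sqrt{2n\ln(2mT)}$. Dividing by $n$ proves Theorem 2. ∎

### A.3 The Selection Rule

Let $q_1,\dots,q_K$ be a basis of $\mathbb R^K$ with $\|q_k\|\le1$. Assign to every $z\in\mathbb R^K$ an arbitrary set $I(z)\subseteq[K]$ of size at most $w$, where $1\le w\le K$. In the application, $z$ encodes a table of estimates, and $I(z)$ lists the entries on which its equilibrium depends.

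Fix a tolerance $\alpha\ge1$, and put

$$\kappa:=\frac{3\sqrt{\ln(6K)\ln(6w)}}\alpha .$$

Say that $z$ *fits* $y$ if $|\langle q_k,y-z\rangle|\le\alpha$ for all $k\in I(z)$. Every point fits itself. The *neighbors* of $y$ are the points $y\pm q_k$. A finite set $\mathcal A$ *blocks* $y$ if, for every $z$ that fits $y$, some neighbor $y\pm q_k$ with $k\in I(z)$ lies in $\mathcal A$.

**Lemma 1.** *A finite set $\mathcal A$ blocks at most $7we^\kappa|\mathcal A|$ points.*

*Proof.* Write $B(\mathcal A)$ for the set of blocked points. It is finite and increasing in $\mathcal A$, and $B(\emptyset)=\emptyset$. Let $d=\lfloor6we^\kappa\rfloor+1\le7we^\kappa$. Suppose the lemma fails, and take an inclusion-minimal $\mathcal A$ with $|B(\mathcal A)|>d|\mathcal A|$.

For nonempty $\mathcal A'\subseteq\mathcal A$, minimality gives

$$|B(\mathcal A)\setminus B(\mathcal A\setminus\mathcal A')|>d|\mathcal A'|.$$

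Every point of this difference has a neighbor in $\mathcal A'$. By Hall's theorem, each $a\in\mathcal A$ can be made the *owner* of $d$ blocked neighbors, with no point having two owners.

**A walk:** Start at a fixed $a_0\in\mathcal A$, with an auxiliary point $z=a_0$. Let $e$ always denote the current position minus $z$, and set $\alpha'=\alpha\sqrt{\ln(6K)/\ln(6w)}\ge1$. In round $j$, choose any of the $d$ points $y_j=a_{j-1}\pm q_k$ owned by $a_{j-1}$, and do the following.

1. While $|\langle q_k,e\rangle|>\alpha'$, add $\alpha'\operatorname{sign}(\langle q_k,e\rangle)q_k$ to $z$. Each time, record a *long* symbol giving $k$ and the sign.
2. Move to $y_j$, leaving $z$ unchanged. Record nothing.
3. While some $l\in I(z)$ has $|\langle q_l,e\rangle|>\alpha$, take the first such $l$ and add $\alpha\operatorname{sign}(\langle q_l,e\rangle)q_l$ to $z$. Each time, record a *short* symbol giving the sign and the rank of $l$ in $I(z)$ before the update.
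4. Now $z$ fits $y_j$. As $y_j$ is blocked, some $a_j=y_j\pm q_l$ with $l\in I(z)$ lies in $\mathcal A$. Take the first one, and record an *exit* symbol giving the rank and sign. Move to $a_j$, translating $z$ by the same vector.

A long update lowers $\|e\|^2$ by at least $\alpha'^2$, and a short update lowers it by at least $\alpha^2$, so both loops terminate. Step 2 raises $\|e\|^2$ by at most $2\alpha'+1\le3\alpha'$, and step 4 preserves it. Over $T$ rounds, the numbers of long and short symbols therefore satisfy $N_L\alpha'^2+N_S\alpha^2\le3\alpha'T$. Equivalently,

$$N_L\ln(6K)+N_S\ln(6w)\le\kappa T.\tag4$$

**Counting records:** Give weight $1/(6K)$ to each of the $2K$ long symbols, and weight $1/(6w)$ to each of the $4w$ others. These weights sum to one. Each record ends at its $T$th exit symbol, so the records form a prefix-free set. By (4), each has product weight at least $(6we^\kappa)^{-T}$. Kraft's inequality shows that there are at most $(6we^\kappa)^T$ records.

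A record determines the entire evolution of $z$, and hence every displacement $a_j-y_j$. Given also $a_T$, we recover $y_T$, then its owner $a_{T-1}$, then $y_{T-1}$, and so on. There are $d^T$ different walks, so

$$d^T\le|\mathcal A|\,(6we^\kappa)^T.$$

This is false for large $T$, because $d>6we^\kappa$. ∎

**Lemma 2.** *Let $\mathcal P\subset\mathbb R^K$ be bounded and $\delta\in(0,1)$. There is a randomized rule $Y\mapsto z$ such that, for every $p\in\mathcal P$ and $Y\sim N(p,\mathrm{Id})$, with probability at least $1-\delta$ all $k\in I(z)$ satisfy*

$$|\langle q_k,z-Y\rangle|\le\alpha+1,\qquad|\langle q_k,Y-p\rangle|\le\beta:=\kappa+\ln(50w^2/\delta).$$

*Proof.* Round the coordinates of $Y$ in the basis $(q_k)$ down to multiples of $1/K$, obtaining $y(Y)$. Then $\|Y-y(Y)\|\le1$ and $y(Y\pm q_k)=y(Y)\pm q_k$. Choose a finite set $\mathcal Y$ of lattice points that contains $y(Y)$ with probability at least $1-\delta/2$ for every $p\in\mathcal P$.

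Consider a zero-sum game. The minimizer assigns a fitting point $z(y)$ to each $y\in\mathcal Y$. The maximizer picks a lattice point $a$, and receives

$$\#\{(k,\sigma)\in[K]\times\{\pm1\}:\ a+\sigma q_k\in\mathcal Y,\ k\in I(z(a+\sigma q_k))\}.$$

Only the sets $I(z(y))$ and the neighbors of $\mathcal Y$ matter, so the game is finite.

Against a distribution $\nu$ of the maximizer, choose $z(y)$ to attain

$$b(y):=\min_{z\text{ fits }y}\ \max_{k\in I(z),\,\sigma}\nu(y-\sigma q_k).$$

The expected payoff is at most $2w\sum_yb(y)$. If $b(y)>s$, then the set $\{\nu>s\}$ blocks $y$. Lemma 1 gives

$$\sum_yb(y)\le7we^\kappa\int_0^\infty|\{\nu>s\}|\,ds=7we^\kappa.$$

By the minimax theorem, some random assignment has expected payoff at most $14w^2e^\kappa$ against every $a$.

The rule draws this assignment and returns $z(y(Y))$, or an arbitrary point if $y(Y)\notin\mathcal Y$. The first claimed inequality holds whenever $y(Y)\in\mathcal Y$.

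For the second, let $\pi_k(Y)$ be the probability, given $Y$, that $y(Y)\in\mathcal Y$ and $k\in I(z)$. The payoff bound says that

$$\sum_{k,\sigma}\pi_k(Y'+\sigma q_k)\le14w^2e^\kappa\qquad\text{for every }Y'.$$

Let $\varphi$ be the density of $N(p,\mathrm{Id})$. If $\sigma\langle q_k,Y-p\rangle>\beta$, then $\varphi(Y)\le e^{1/2-\beta}\varphi(Y-\sigma q_k)$. Substituting $Y'=Y-\sigma q_k$, the probability that $y(Y)\in\mathcal Y$ and the second inequality fails is at most

$$e^{1/2-\beta}\int\varphi(Y')\sum_{k,\sigma}\pi_k(Y'+\sigma q_k)\,dY'\le14w^2e^{\kappa+1/2-\beta}\le\delta/2.\qquad∎$$

### A.4 Algorithm 2

Condition on the training set, and write $f_i(x,\lambda)=\ell_i(x;\theta_\lambda)$. Adding the strong convexity inequalities at two minimizers gives $\mu\|\theta_\lambda-\theta_{\lambda'}\|^2\le2\|\lambda-\lambda'\|_1$. Thus

$$|f_i(x,\lambda)-f_i(x,\lambda')|\le\sqrt{Q\|\lambda-\lambda'\|_1}.\tag5$$

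Put $\delta=1/(7Q)$. We use two standard facts.

- **Fixed points.** For continuous $\gamma:\Lambda\to\mathbb R^m$, Kakutani's theorem gives a $\lambda$ that maximizes $\lambda'\mapsto\sum_{i\ge1}\lambda_i'\gamma_i(\lambda)$ over $\Lambda$. Call it an exact equilibrium for $\gamma$.
- **Chaining.** Suppose a function class is bounded by $B\in[Q^{-2},1]$ and has sup-norm covering numbers $(Q/\eta)^{O(m)}$ at scales $\eta\le1$. By Dudley's and McDiarmid's inequalities, its uniform deviation on $j$ samples is $O(B\sqrt{m\ln Q/j})$, both in $L^2$ and with probability $1-\delta$.

By (5), the second fact applies to $\{f_i(\cdot,\lambda)\}$ with $B=1$.

Let $C_0$ be a large universal constant. If $\epsilon<C_0/\sqrt n$, skip the adjustment and return an exact equilibrium for $\lambda\mapsto\hat g(\theta_\lambda)$. In this range $\Gamma(\epsilon)=\Omega(\sqrt{m/n})$, so chaining proves the theorem. Assume from now on that $\epsilon\ge C_0/\sqrt n$.

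**Reduction to a finite table:** Take the edgewise subdivision of $\Lambda$ with denominator $\lceil(m+1)Q^5\rceil$. It has $Q^{O(m)}$ simplices, each of $1$-norm diameter at most $Q^{-5}$. Let $v(x)\in[-1,1]^K$ list the values $f_i(x,\lambda)$ over all constraints and vertices. Then $Q\le K\le Q^{O(m)}$.

For a table $y\in\mathbb R^K$, let $\Pi y:\Lambda\to\mathbb R^m$ be its piecewise linear interpolation. By (5), the residual $f^\circ(x,\cdot)=f(x,\cdot)-\Pi v(x)$ is bounded by $Q^{-2}$. Each interpolated function is a convex combination of the $m+1$ vertex functions of one simplex. The residual class therefore also has covering numbers $(Q/\eta)^{O(m)}$.

Split the validation set into $S_1$ and $S_2$, of sizes $n_1=\lceil n/Q^2\rceil$ and $n_2=n-n_1$. Let $\hat v$ be the mean of $v$ on $S_2$, and define

$$\gamma^y:=\Pi y+\frac1{n_1}\sum_{x\in S_1}f^\circ(x,\cdot).$$

Apply chaining to $f$ and $f^\circ$ on both parts, and use $m\ln Q\le Q^2$. Except with probability $4\delta$, both residual means are within $O(n^{-1/2})$ of their expectations, and the full-sample mean of $f$ is within $O(n^{-1/2})$ of its mean on $S_2$. Hence, uniformly over $\lambda$ and coordinates,

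$$\hat g(\theta_\lambda)=\gamma^{\hat v}(\lambda)+O(n^{-1/2}),\qquad g(\theta_\lambda)=\gamma^{\mathbb Ev}(\lambda)+O(n^{-1/2}).\tag6$$

**Gaussian approximation:** Let $\hat\Sigma$ be the empirical covariance of $v$ on $S_1$, and put $\Sigma=(\hat\Sigma+\mathrm{Id}/K)/2$. Draw an independent $\xi\sim N(0,\mathrm{Id}/K)$. Since $K\ge Q$, we have $\|\xi\|_\infty=O(1)$ except with probability $\delta$. Define

$$q_k=\Sigma^{1/2}e_k,\qquad Y=(2\Sigma)^{-1/2}(\sqrt{n_2}\,\hat v+\xi),\qquad p=(2\Sigma)^{-1/2}\sqrt{n_2}\,\mathbb Ev .$$

The $q_k$ form a basis and have norm at most one. Given $S_1$, the point $p$ lies in a known bounded set.

For any measurable $\chi:\mathbb R^K\to[0,1]$, the function $y\mapsto\mathbb E\chi(y+\xi)$ has second and third partial derivatives bounded by $O(K^{3/2})$. Following Lindeberg, replace the summands $(v(x)-\mathbb Ev)/\sqrt{n_2}$ one at a time by independent $N(0,\hat\Sigma/n_2)$ vectors. Taylor's theorem shows that, given $S_1$, the total variation distance between $Y$ and $N(p,\mathrm{Id})$ is at most

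$$K^{O(1)}\Big(\max_{k,l}|\hat\Sigma_{kl}-\operatorname{Cov}(v)_{kl}|+n_2^{-1/2}\Big).$$

Its expectation is at most $K^{O(1)}n_1^{-1/2}$. This is at most $\delta$ when $n\ge Q^{Cm}$ and $C$ is large enough.

**Selection:** For $z\in\mathbb R^K$, define the table $y^z_k=\sqrt{2/n_2}\,\langle q_k,z\rangle$. Let $\lambda(z)$ be the lexicographically first exact equilibrium for $\gamma^{y^z}$. Let $I(z)$ consist of the $w=m(m+1)$ entries at the vertices of the first simplex containing $\lambda(z)$. These definitions use the validation set only through $S_1$.

Apply the rule of Lemma 2 to $Y$, with $\alpha=\epsilon\sqrt n/C_0\ge1$, and return $\lambda=\lambda(z)$. The total failure probability is at most $7\delta=1/Q\le1/50$. Outside the failure event, every $k\in I(z)$ satisfies

$$|y^z_k-\hat v_k|=O\Big(\frac\alpha{\sqrt n}\Big),\qquad|\hat v_k-\mathbb Ev_k|=O\Big(\frac{\kappa+\ln Q}{\sqrt n}\Big).\tag7$$

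Interpolation at $\lambda$ takes convex combinations of these entries only. By (6) and the first bound in (7),

$$\|\gamma^{y^z}(\lambda)-\hat g(\theta_\lambda)\|_\infty=O(\epsilon/C_0)\le\epsilon/2.$$

So $\lambda$ is an $\epsilon$-best response on the validation set. For a single pair, this is the same as having swap regret at most $\epsilon$.

Finally, $\kappa=O(\sqrt m\ln Q/\alpha)$. By (6) and the second bound in (7),

$$G=O\Big(\ln Q\cdot\Big(\frac{\sqrt m}{n\epsilon}+\frac1{\sqrt n}\Big)\Big).$$

By Cauchy–Schwarz and chaining, the failure event adds only $O(Q^{-1/2}\sqrt{m\ln Q/n})=O(\sqrt{\ln Q/n})$ to $\mathbb E[G]$. If $\epsilon\le m^{-1/2}$, then $\sqrt m/(n\epsilon)=\Gamma(\epsilon)$. Otherwise $\sqrt m/(n\epsilon)\le m/n\le n^{-1/2}$. This proves Theorem 3. ∎
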